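\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\def\bR{{\mathbf R}}\def\bF{{\mathbf F}}\def\bE{{\mathbf E}}
\def\bI{{\mathbf I}}\def\bH{{\mathbf H}}
\def\cX{{\cal X}}\def\cL{{\cal L}}\def\cT{{\cal T}}
\def\Ker{\mathop{\rm Ker}}\def\sign{\mathop{\rm sign}}
\def\e{\varepsilon}\def\wh{\widehat}\def\qed{\hfill$\Box$}
\begin{document}

\title{The exact level of $\ell_1$-recovery for random Hadamard matrices, with and without sign restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the largest sparsity at which $\ell_1$-minimization recovers every signal from $m$ random rows of the $n\times n$ Hadamard matrix. Outside narrow transition windows, it equals $2^k-1$ with high probability, for an explicit $k=k(m,n)$; the only assumption is that $2^k$ and $n/2^k$ are large. Nonnegativity restrictions do not raise this number by even one, and neither does any other recovery procedure. We also find the asymptotically exact constant in the error bound for nearly sparse signals. The proof uses an uncertainty principle with dyadic steps and a container theorem for the large spectra of sparse vectors.
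\end{abstract}

\section{Introduction}

Let $w\in\bR^n$ be an $s$-sparse signal observed through $y=Aw$, where $A$ is an $m\times n$ matrix. Suppose it is known that $w_i\ge0$ for $i\in P_+$ and $w_i\le0$ for $i\in P_-$, where $P_\pm$ are disjoint and possibly empty. The $\ell_1$-recovery of $w$ is
\begin{equation}\label{l1}
\wh w\in\mathop{\rm Argmin}_x\{\|x\|_1:\ Ax=y,\ x_i\ge0\ \forall i\in P_+,\ x_i\le0\ \forall i\in P_-\}.
\end{equation}
Following Juditsky, K{\i}l{\i}n\c{c} Karzan and Nemirovski \cite{JKN}, call $A$ {\em $s$-semigood} if every such $w$ is the unique solution of (\ref{l1}), and {\em $s$-good} if this holds with $P_\pm=\emptyset$. Let $s_*(A)$ and $s_0(A)$ be the largest $s$ with these respective properties. Clearly $s_0(A)\le s_*(A)$.

In \cite{JKN} these quantities are bounded numerically for four random ensembles, in order to see what sign information is worth. The bounds are usually far apart. Random submatrices of the Hadamard matrix stand out: nearly all the upper bounds on $s_0$ are 7, 15 or 31, and on some smaller instances the bounds meet and give $s_*=s_0$. This raises the following question.
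\begin{quote}\em
What are $s_0(A)$ and $s_*(A)$ for a random Hadamard matrix, and how far are they from the sparsity at which recovery becomes impossible?
\end{quote}

For Gaussian matrices, Donoho and Tanner \cite{D,DT} found sparsity thresholds with explicit constants. Their threshold is higher for nonnegative signals. When $m\ll n$, both thresholds are far below the level $m/2$ up to which signals are identifiable.

For subsampled orthogonal matrices, the published results on recovery of {\em all} sparse signals concern orders of magnitude. Sufficient numbers of rows were given by Cand\`es and Tao \cite{CT}, Rudelson and Vershynin \cite{RV}, Bourgain \cite{B}, and Haviv and Regev \cite{HR}, whose bound is $O(s\log^2s\log n)$; see also Talagrand \cite{T} for $m$ proportional to $n$. B{\l}asiok et al.\ \cite{BLLMR} showed that Hadamard matrices need order $s\log s\log(n/s)$ rows when $\min(s,n/s)\ge\log^Cn$, because fewer random rows miss a large affine subspace. Recently Burstein, Iosevich and Krause \cite{BIK} used entropic descent to match this order in a range of parameters. The upper bounds just cited for sparse recovery go through the Restricted Isometry Property and lose constant factors. So they cannot compare $s_0$, $s_*$ and the limit of identifiability.

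This paper makes three contributions.
\begin{enumerate}
\item In Section \ref{s2} we show that these three quantities are the {\em same integer}, of the form $2^k-1$, except in narrow windows of values of $m$. This gives the sharp threshold for uniform $\ell_1$-recovery at every sparsity with $s\to\infty$ and $n/s\to\infty$. Section \ref{s6} compares the formula with the experiments in \cite{JKN}.
\item In Section \ref{s3} we find the best constant in the $\ell_1$ error bound. We also show that, with any fixed fraction of the critical number of rows, recovery can fail only on supports having a large intersection with an affine subspace.
\item Sections \ref{s4} and \ref{s5} contain the tools: a sharpening of the Donoho--Stark inequality on $\bF_2^d$, and a counting theorem for large spectra. Together they control all vectors in $\Ker A$, including those that are not sparse.
\end{enumerate}
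The longer proofs are in the appendices.

\section{The level of $s$-goodness and $s$-semigoodness}\label{s2}

Let $n=2^d$. Index coordinates by $G=\bF_2^d$, and put
\[
\chi_a(\omega)=(-1)^{a\cdot\omega},\qquad \wh x(\omega)=\sum_{a\in G}x_a\chi_a(\omega).
\]
Integrals are taken against the uniform probability $\mu$ on $G$, so that $\int\wh x\,\wh z=\langle x,z\rangle$. The {\em spectrum} of $x$ is the support of $\wh x$, and a {\em flat} is an affine subspace of $G$.

The sensing matrix is $Ax=(\wh x(\omega))_{\omega\in\Omega}$, where $\Omega$ is a uniformly random subset of $G$ of size $m<n$. A set disjoint from $\Omega$ is called {\em unobserved}. Let $N_k$ be the number of flats of codimension $k$, so that $1\le N_k/2^{k(d-k+1)}\le4$. Set
\[
\bar m=n\ln\frac n{n-m},\qquad m_k=2^k\ln N_k.
\]
Note that $\bar m\sim m$ if $m=o(n)$. If $\min(k,d-k)\to\infty$, then $m_k\sim2^kk(d-k)\ln2$ and $m_{k+1}\sim2m_k$.

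Let $\|x\|_{s,1}$ be the sum of the $s$ largest magnitudes of entries of $x$, and let
\[
\wh\gamma_s(A)=\max_{x\in\cX}\|x\|_{s,1},\qquad\cX=\{x\in\Ker A:\ \|x\|_1\le1\}.
\]
It is well known that $A$ is $s$-good if and only if $\wh\gamma_s(A)<1/2$; see, e.g., \cite{JN}.

\begin{theorem}\label{main}
For every $\e\in(0,1)$ there is $k_0$ such that the following holds whenever $k_0\le k\le d-k_0$.

{\rm(i)} If $\bar m\ge(1+\e)m_k$, then with probability at least $1-\e$,
\begin{equation}\label{eqmain}
\wh\gamma_{2^k}(A)\le\frac12,\qquad\mbox{and}\qquad\wh\gamma_s(A)\le\frac s{2^{k+1}}+\e\quad\mbox{for all }s.
\end{equation}

{\rm(ii)} If $\bar m\le(1-\e)m_{k+1}$, then with probability at least $1-\e$ there are $0/1$ vectors $u,v$ with disjoint supports of size $2^k$ and $Au=Av$. Moreover, for any $P_\pm$ fixed in advance, $s_*(A)\le(1+\e)2^k$ with probability at least $1-\e$.
\end{theorem}
Part (i) is the main result and is proved in Appendix \ref{aD}. Part (ii), proved in Appendix \ref{aE}, is the second moment argument of \cite{BLLMR} carried out without loss in the constant.

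\begin{corollary}\label{cor}
If $k_0\le k\le d-k_0$ and $(1+\e)m_k\le\bar m\le(1-\e)m_{k+1}$, then with probability at least $1-2\e$,
\[
s_0(A)=s_*(A)=2^k-1
\]
for $P_-=\emptyset$ and all $P_+$ simultaneously. On the same event, no procedure recovers all nonnegative $2^k$-sparse signals.
\end{corollary}
Indeed, let $0\ne x\in\Ker A$. By (\ref{eqmain}), $x$ has more than $2^k$ nonzero entries, so $\|x\|_{2^k-1,1}<\|x\|_{2^k,1}\le\|x\|_1/2$. Thus $A$ is $(2^k-1)$-good. The rest follows from (ii).

\paragraph{The number of observations.} Let $s\to\infty$ and $n/s\to\infty$. By the theorem, $s$-goodness and nonnegative $s$-semigoodness share the sharp threshold
\[
\bar m\sim2^{\lfloor\log_2s\rfloor+1}\,\log_2s\,\ln(n/s).
\]
The threshold is essentially constant between consecutive powers of two, and it doubles when $s$ reaches the next one.

\paragraph{Limits of the result.} Inside the window $\bar m=(1\pm\e)m_k$ we learn only that $2^{k-1}-1\le s_0(A)\le2^k-1$ with high probability. We do not estimate $k_0$. The theorem describes typical matrices and does not supply a certificate for a given one.

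\section{Nearly sparse signals and signals beyond the threshold}\label{s3}

Let $w^s$ be a best $s$-sparse approximation of $w$.

\begin{proposition}
Suppose that the events in Corollary \ref{cor} and in {\rm(\ref{eqmain})} occur, and let $s=\alpha2^k$ with $\alpha<1-2\e$. For every $w$ obeying the sign restrictions and every solution $\wh w$ of {\rm(\ref{l1})},
\[
\|\wh w-w\|_1\le\frac2{1-\alpha-2\e}\,\|w-w^s\|_1.
\]
Even for nonnegative signals, the constant cannot be less than $2/(1-\alpha)$ for {\rm(\ref{l1})}, or less than $1/(1-\alpha)$ for any procedure.
\end{proposition}
{\bf Proof.} Let $x=\wh w-w$. From $\|\wh w\|_1\le\|w\|_1$ we get $\|x\|_1-2\|x\|_{s,1}\le2\|w-w^s\|_1$, and (\ref{eqmain}) gives the bound. Now take $u,v$ from Theorem \ref{main}(ii). Both solve (\ref{l1}) for $y=Au$, because $\wh\gamma_{2^k}(A)\le1/2$. They are at distance $2^{k+1}$ from each other, and each is at distance $(1-\alpha)2^k$ from an $s$-sparse vector. \qed

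\medskip
Flats remain the only obstruction well beyond the threshold.

\begin{proposition}\label{beyond}
For every $\e\in(0,1/2)$ there are $c>0$ and $k_0$ with the following property. Let $k_0\le k\le d-k_0$ and $\bar m\ge\e m_k$. With probability at least $1-\e$, every set $S$ of size at most $2^k$ that has at most $c2^k$ points in each $k$-dimensional flat satisfies $\|x1_S\|_1\le\e$ for all $x\in\cX$. In particular, all signals supported on such sets are recovered exactly.
\end{proposition}
The proof is in Appendix \ref{aF}.

\section{An uncertainty principle with dyadic steps}\label{s4}

If the spectrum of $x$ lies in $E$, then $\|x\|_\infty\le\mu(E)\|x\|_1$. This is the basis of the $\ell_1$ uncertainty principle of Donoho and Stark \cite{DS}. On $\bF_2^d$, the factor $\mu(E)$ can be rounded {\em down} to a power of two.

\begin{proposition}\label{dyadic}
Let $c\ge0$ be an integer. If the spectrum of $x\in\bR^G$ has measure less than $2^{-c}$, then $\|x\|_\infty\le2^{-c-1}\|x\|_1$.
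\end{proposition}
The proof is in Appendix \ref{aA}. For sizes of supports, an inequality sensitive to the orders of subgroups is due to Meshulam \cite{M}.

Proposition \ref{dyadic} would give (\ref{eqmain}) at once if $G\setminus\Omega$ had measure less than $2^{-k}$. In fact its measure may be close to one. Our task is to show that the vectors of $\Ker A$ behave as if it were that small.

\section{Structure of the kernel}\label{s5}

From now on $s=2^k$ and $l=d-k$, and limits are taken as $\min(k,l)\to\infty$.

It is convenient to let $\Omega$ consist of $M$ independent uniform points of $G$, where $M=\Theta(skl)$. The number $D$ of distinct points has mean $np$ and variance at most $np(1-p)$, where $p=1-(1-1/n)^M$. Since $M\to\infty$ and $M/n=o(d)$, we have $np(1-p)\to\infty$. Hence $D\sim np$ and $n-D\sim n(1-p)$ in probability, which gives $n\ln\frac n{n-D}\sim M$. The events in Theorem \ref{main} and Proposition \ref{beyond} are monotone in $\Omega$. So it suffices to prove these statements for independent points, with $M$ in place of $\bar m$.

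\begin{proposition}\label{cont}
For every $\gamma\in(0,1)$ there is $C_\gamma$ with the following property. Let $k,l\ge1$ and let $K\ge1$ be a power of two. There is a family $\cT_K$ of subsets of $G$, each of measure at most $C_\gamma K/s$, such that
\[
\ln|\cT_K|\le\gamma Kkl+C_\gamma(kl+Kk+Kl),
\]
and whenever $r$ is $s$-sparse, $t>0$ and $s\|r\|_2^2\le Kt^2$, some $T\in\cT_K$ satisfies
\[
\mu(\{|\wh r|\ge t\}\setminus T)\le\gamma K/s.
\]
\end{proposition}
The proof is in Appendix \ref{aB}. For comparison, when $r$ is an indicator, Chang's lemma \cite{C} provides $O(Kl)$ generators for the large spectrum, each costing $d\ge k$ bits. What matters here is the arbitrarily small coefficient of $Kkl$. It implies that small Fourier coefficients carry almost none of the energy of a kernel vector, measured on the scale $1/s$.

\begin{proposition}\label{kernel}
Let $M=\Theta(skl)$. Then:

{\rm(a)} $\bE\max_{x\in\cX}\|x\|_2^2=O(1/s)$.

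{\rm(b)} For every $\eta>0$ there is $t>0$ such that, for $\min(k,l)$ large, with probability at least $1-\eta$,
\[
\int_{|\wh x|\le t}\wh x^{\,2}\le\eta/s\qquad\mbox{for all }x\in\cX.
\]
\end{proposition}
The proof is in Appendix \ref{aC}. Part (a) is an order-of-magnitude estimate of the kind obtained in \cite{BIK}; we prove it on the way to (b).

By (b) and additive combinatorics, the essential part of the spectrum of a kernel vector lies in boundedly many flats. Inside each flat, a union bound shows that this part has measure less than $1/s$. Proposition \ref{dyadic} then gives (\ref{eqmain}) up to an error $o(1)$. To remove the error, we classify the nearly extremal kernel vectors. We then apply the classification a second time, at the scale of the distance between a supposed counterexample and the exact extremizers.

\section{Comparison with numerical results}\label{s6}

The experiments of \cite[Table 1]{JKN} use $n=256$ and two Hadamard instances for each $m$. For this $n$, the values $m_3,\dots,m_6$ are $108.5$, $239.7$, $478.4$ and $860.5$.
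\begin{center}
\begin{tabular}{|l|cccccc|}\hline
$m$&128&152&178&204&230&242\\
$\bar m$&177&231&304&408&585&744\\ \hline
$2^k-1$, where $m_k\le\bar m<m_{k+1}$&7&7&15&15&31&31\\ \hline
lower bounds on $s_0$ in \cite{JKN}&5, 5&7, 7&9, 9&12, 12&18, 18&26, 26\\
upper bounds on $s_0$ in \cite{JKN}&7, 7&7, 13&15, 15&15, 15&31, 31&31, 31\\
upper bounds on $s_*$ in \cite{JKN}&8, 7&58, 58&70, 19&16, 16&31, 39&31, 31\\ \hline
\end{tabular}
\end{center}
The formula is consistent with every bound, and it equals eleven of the twelve upper bounds on $s_0$. Since our theorem is asymptotic, this is only an illustration.

\appendix
\section{Proof of Proposition \ref{dyadic}}\label{aA}

Fix $c$ and use induction on $d$. Let $E\ne\emptyset$ and $\mu(E)<2^{-c}$, so that $d\ge c+1$. It suffices to treat an extreme point $x$ of the $\ell_1$ unit ball in the space of vectors with spectrum in $E$.

If $|E|=1$, which is forced when $d=c+1$, then $|x_a|=2^{-d}\le2^{-c-1}$ for all $a$.

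If $|E|\ge2$, then $x$ has a zero entry. Otherwise the norm would be linear near $x$ on a space of dimension at least two, and $x$ would not be extreme. After a translation, $|x_0|=\|x\|_\infty$ and $x_h=0$ for some $h\ne0$. Choose $e=\pm1$ so that $\{\chi_h=e\}$ contains at most half of $E$. Choose a linear hyperplane $G'$ not containing $h$, and put $x'_b=x_b+ex_{b+h}$ for $b\in G'$.

The frequencies in $\{\chi_h=e\}$ restrict bijectively to the characters of $G'$, and $\wh{x'}=\wh x$ at these frequencies. So the spectrum of $x'$ has measure at most $\mu(E)$. Also $x'_0=x_0$ and $\|x'\|_1\le1$. The induction hypothesis finishes the proof. \qed

\section{Proof of Proposition \ref{cont}}\label{aB}

If $K\ge s$, take $\cT_K=\{G\}$. Assume $K<s$. The constants $c,c_i$ and those in $O(\cdot)$ depend only on $\gamma$; those in $O_N(\cdot)$ may also depend on an integer parameter $N$.

We show that for every $E\subset\{|\wh r|\ge t\}$ with $\mu(E)\ge\gamma K/s$ there is a set $T$, with $\mu(T)=O(K/s)$ and $\mu(T\cap E)\ge cK/s$, that is specified by
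\begin{equation}\label{bits}
O(Kkl/N)+O_N(kl+Kk+Kl)
\end{equation}
bits. Since $\mu\{|\wh r|\ge t\}\le K/s$, a union of at most $1/c$ such sets is a container, and a large $N$ gives the proposition. Steps 1 and 3 use hashing and list decoding, in the spirit of \cite{GL}. The saving is made in Step 2.

\paragraph{Step 1: hashing.} Let $2^b=K2^l$, so that $\gamma2^b\le|E|\le2^b$. Two distinct points lie in one coset of a random subspace of codimension $b$ with probability at most $2^{-b}$. So for some subspace, at most $2|E|$ ordered pairs of points of $E$ share a coset, and $E$ meets at least $|E|/2$ cosets. Specifying this subspace takes $O(kl+Kk)$ bits.

In linear coordinates $(u,v)\in\bF_2^b\times\bF_2^{d-b}$ fixed in advance for each subspace, $E$ then contains a graph $\{(u,\varphi(u)):u\in B\}$ with $|B|\ge\gamma2^{b-1}$. Let $(\alpha,\xi)$ be the dual coordinates; $\xi$ takes $s/K$ values.

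For functions of $u$, use the normalized inner product, its norm $\|\cdot\|$, the coefficients $f[\alpha]=\langle f,\chi_\alpha\rangle$, and the projections $P_D$ onto sets $D$ of frequencies. Define
\[
g_\xi(u)=1_B(u)\,\sign\wh r(u,\varphi(u))\,\chi_\xi(\varphi(u)).
\]
Then $\sum_{\alpha,\xi}r_{(\alpha,\xi)}g_\xi[\alpha]=\bE_u1_B|\wh r(u,\varphi(u))|\ge\gamma t/2$. By Cauchy--Schwarz, the sum of $g_\xi[\alpha]^2$ over the support of $r$ is at least $\gamma^2s/(4K)$. Put $Q=8K/\gamma^2$. The terms below $1/Q$ contribute at most $\gamma^2s/(8K)$.

Let $f_\xi$ be obtained by rounding the coefficients of $g_\xi$ toward zero to multiples of $Q^{-1/2}$. Then
\begin{equation}\label{round}
\|f_\xi\|\le1,\qquad\bE_\xi\|f_\xi\|^2\ge c_1:=\gamma^2/32,\qquad\langle P_Df_\xi,g_\xi\rangle\ge\|P_Df_\xi\|^2\quad\forall D.
\end{equation}
Each $f_\xi$ has at most $Q$ nonzero coefficients, and $\sum_\alpha|f_\xi[\alpha]|\le\sqrt Q$. A set of at most $\theta K$ frequencies takes $\theta Kl+O_\theta(K)$ bits. Thus one $f_\xi$ takes $O(Kl)$ bits.

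\paragraph{Step 2: shorter descriptions.} We construct sets $D_\xi$ of size $O_N(K)$ such that
\begin{equation}\label{D}
\bE_\xi\|P_{D_\xi}f_\xi\|^2\ge c_3.
\end{equation}
Given $O(Kl)$ common bits, each $D_\xi$ will take $O(Kl/N)+O_N(K+l)$ bits.

Let $L=2/c_1$, and let $\psi_\xi$ be $f_\xi/L$ truncated to $[-1,1]$. Put
\[
F(u,v)=\bE_\xi f_\xi(u)\chi_\xi(v),\qquad F'(u,v)=\bE_\xi\psi_\xi(u)\chi_\xi(v).
\]
By (\ref{round}), $\bE_u1_B|F(u,\varphi(u))|\ge c_1$. Also $|F-LF'|\le\bE_\xi f_\xi(u)^2/L$. So $1_B\min(|F|,L|F'|)$, evaluated at $(u,\varphi(u))$, has mean at least $c_1/2$. With $h=h_{\zeta,w}=\psi_\zeta\psi_{\zeta+w}$, we obtain
\begin{equation}\label{four}
\bE_{\xi,\zeta,w}\langle f_{\xi+w},hf_\xi\rangle=\bE_u\sum_vF(u,v)^2F'(u,v)^2\ge L^{-2}(c_1/2)^4=:2c_2.
\end{equation}

Let $\delta=c_2/(2N^2)$, and let $\Gamma_{\zeta,w}$ be the span of $\{\alpha:|h[\alpha]|>\delta\}$. Its dimension is at most $\delta^{-2}$. Write $h=h'+h''$ with $h'=P_{\Gamma_{\zeta,w}}h$. Then $|h'|\le1$, $|h''|\le2$, and all coefficients of $h''$ have modulus at most $\delta$. One of $h',h''$ contributes at least $c_2$ to (\ref{four}). Set $c_3=c_2^2/1600$.

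{\em The case of $h'$.} Fix $\xi,\zeta$ with $\bE_w\langle f_{\xi+w},h'f_\xi\rangle\ge c_2$. The common bits describe $f_\xi$. Let $D_{\xi+w}$ be the sum of $\Gamma_{\zeta,w}$ and the set of frequencies of $f_\xi$; it takes $O_N(b)=O_N(K+l)$ bits. It contains the frequencies of $h'f_\xi$, and $\|h'f_\xi\|\le1$. Hence $\bE_w\|P_{D_{\xi+w}}f_{\xi+w}\|\ge c_2$, which gives (\ref{D}).

{\em The case of $h''$.} Fix $\zeta,w$ with $\bE_\xi\langle f_{\xi+w},h''f_\xi\rangle\ge c_2$. The common bits describe $f_\zeta$ and $f_{\zeta+w}$, and hence $h''$. Put $\tau=c_2/(2\sqrt Q)$ and $I_\xi=\{\alpha:|(h''f_\xi)[\alpha]|\ge\tau\}$. Then
\[
\langle f_{\xi+w},h''f_\xi\rangle\le2\|P_{I_\xi}f_{\xi+w}\|+c_2/2,\qquad\mbox{so}\qquad\bE_\xi\|P_{I_\xi}f_{\xi+w}\|^2\ge c_2^2/16.
\]
Form a random function $f'_\xi$ as follows. Keep the coefficients of $f_\xi$ of modulus greater than $N/\sqrt Q$. Independently multiply each other coefficient by $N$ with probability $1/N$, and by zero otherwise. Let
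\[
D_{\xi+w}=\{\alpha:|(h''f'_\xi)[\alpha]|\ge\tau/2\}.
\]
This set has size $O_N(K)$, since $\|h''f'_\xi\|\le2N$.

For $\alpha\in I_\xi$, the variable $Z=(h''f'_\xi)[\alpha]$ has mean $z$ with $|z|\ge\tau$. Moreover, $Z-z$ is a sum of independent centered terms bounded by $\delta N^2/\sqrt Q=\tau$. If $V$ is its variance, then
\[
\bE Z^4\le8z^4+8(3V^2+\tau^2V)\le24(\bE Z^2)^2.
\]
By the Paley--Zygmund inequality, $\alpha\in D_{\xi+w}$ with probability at least $1/50$. So the left side of (\ref{D}) has expectation at least $2c_3$.

The expected number of nonzero coefficients of $f'_\xi$ is at most $2Q/N$. Replace $f'_\xi$ by zero if it has more than $2Q/(c_3N)$ of them; this loses at most $c_3$. Some realization now satisfies (\ref{D}), and each $f'_\xi$ takes $O(Kl/N)+O_N(K)$ bits.

\paragraph{Step 3: decoding.} Let $p_\xi=P_{D_\xi}f_\xi$. Given $D_\xi$, it takes $O_N(K)$ bits. We have $\|p_\xi\|\le1$ and $\bE_\xi\langle p_\xi,g_\xi\rangle\ge c_3$.

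Put $\beta=(c_3/4)^4/2$. Fix in advance a multiset of $O(k)$ values of $\xi$ over which $\chi_\xi(v)$ has average of modulus at most $\beta$ for every $v\ne0$; a random multiset works by Hoeffding's inequality. Some translate $\Xi$ of it satisfies $\bE_{\xi\in\Xi}\langle p_\xi,g_\xi\rangle\ge c_3$. Define
\[
R(u,v)=\bE_{\xi\in\Xi}\,p_\xi(u)\chi_\xi(v),\qquad\rho(u)=(\bE_{\xi\in\Xi}\,p_\xi(u)^2)^{1/2},
\]
\[
T=\{(u,v):\ \rho(u)\le4/c_3,\ |R(u,v)|\ge c_3/4\}.
\]
The cost of $T$ is bounded by (\ref{bits}).

We have $|R|\le\rho$, $\bE_u\rho^2\le1$ and $\bE_u1_B|R(u,\varphi(u))|\ge c_3$. Points of the graph outside $T$ contribute at most $c_3/2$ to the last mean. Therefore $|T\cap E|\ge c_3^22^b/8$.

Finally, suppose $T$ has $q\ge1$ points above some $u$. The Gram matrix of the corresponding characters on $\Xi$ has norm at most $1+q\beta$. Thus $q(c_3/4)^2\le(1+q\beta)(4/c_3)^2$, so $q\le1/\beta$ and $\mu(T)=O(K/s)$. \qed

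\section{Proof of Proposition \ref{kernel}}\label{aC}

Let $X\in\cX$ be any function of the sample $\Omega$. Put
\[
F=\wh X,\qquad B=\ln(2+4n\bE\|X\|_2^2),\qquad t_j=2^{-j}\quad(1\le j\le k).
\]
We write $\bH$ for entropy and $\bI$ for mutual information.

\subsection{Two information bounds}

We use the multiplicative update of \cite{KW}; compare the entropic descent of \cite{BIK}. For a probability vector $w$ on $G\times\{\pm1\}$, put $F_w=\sum w(a,e)e\chi_a$. Then $F=F_z$ for
\[
z(a,e)=(eX_a)_++(1-\|X\|_1)/(2n).
\]
By Jensen's inequality, the relative entropy of $z$ with respect to the uniform vector is at most $\ln(2n\sum z^2)\le\ln(2+4n\|X\|_2^2)$.

Suppose $\sigma(F-F_w)(\omega)\ge\tau$ with $\sigma=\pm1$. A {\em $\tau$-correction} at $(\omega,\sigma)$ multiplies $w(a,e)$ by $\exp(\sigma\tau e\chi_a(\omega))$ and renormalizes. By Hoeffding's lemma, it lowers the relative entropy of $z$ with respect to $w$ by at least $\tau^2/2$. So any process of corrections started from the uniform vector terminates, and
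\begin{equation}\label{budget}
\bE\sum_{\rm corrections}\tau^2\le2B.
\end{equation}
We repeatedly use the inequality $\sum_jt_j^2\sum_{i\le j}a_i\le\frac43\sum_it_i^2a_i$ for $a_i\ge0$.

\begin{lemma}\label{approx}
For $\eta\in(0,1)$ there are random functions $g_1,\dots,g_k:G\to[-1,1]$ such that always $\mu\{|g_j-F|>\eta t_j\}\le s^{-2}$, and
\[
\sum_jt_j^2\,\bI(\Omega;g_1,\dots,g_j)=O(\eta^{-2}kB).
\]
\end{lemma}
{\bf Proof.} At stage $j$, as long as $\{|F-F_w|>\eta t_j\}$ has measure greater than $s^{-2}$, make an $\eta t_j$-correction at a uniformly random point of this set. Then let $g_j=F_w$.

Compare the record of the first $j$ stages with a reference process, independent of $\Omega$, that at each step ends the stage with probability $1/2$ and otherwise picks a uniform pair $(\omega,\sigma)$. A record with $N$ corrections has likelihood ratio at most $2^j(4s^2)^N$. Hence $\bI(\Omega;g_1,\dots,g_j)\le j\ln2+\ln(4s^2)\bE N$. Now apply (\ref{budget}). \qed

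\begin{lemma}\label{sample}
For any random sets $T_1,\dots,T_k\subset G$, jointly distributed with $\Omega$, and any $R\ge2$,
\[
M\,\bE\sum_jt_j^2\mu(T_j\cap\{|F|\ge t_j\})\le O(1)\Big[\sum_jt_j^2\,\bI(\Omega;T_1,\dots,T_j)+B\ln R+\frac MR\,\bE\sum_jt_j^2\mu(T_j)\Big].
\]
\end{lemma}
{\bf Proof.} We use a double sample, as in \cite{SZ}. Pair each sample point with a fresh uniform point, and order each pair by a fair bit. The resulting list $\Pi$ of $2M$ points is independent of the vector $b$ of bits.

At stage $j$, make $t_j/2$-corrections at listed points of $T_j$ until $|F-F_w|<t_j/2$ at all of them. Since $F=0$ on $\Omega$, a listed point of $T_j$ with $|F_w|\ge t_j/2$ must then be fresh. Every fresh point of $T_j\cap\{|F|\ge t_j\}$ is recognized in this way, and it reveals the bit of its pair.

The vector $w$ depends only on the multisets $U_i$ of signed list positions corrected at the stages $i\le j$. Therefore
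\begin{align*}
M\ln2\cdot\bE\mu(T_j\cap\{|F|\ge t_j\})&\le\bI(b;T_1,U_1,\dots,T_j,U_j\,|\,\Pi)\\
&\le\bI(\Omega;T_1,\dots,T_j)+\sum_{i\le j}\bH(U_i\,|\,\Pi,T_i).
\end{align*}
Let $Z_i$ be the number of listed points in $T_i$. The sum of $R^{-|U|}$ over all multisets $U$ of $2Z_i$ symbols is $(1-1/R)^{-2Z_i}\le e^{4Z_i/R}$. Thus
\[
\bH(U_i\,|\,\Pi,T_i)\le\bE|U_i|\ln R+4\bE Z_i/R.
\]
For a fixed set $T$, the number of sample points in $T$ has exponential moment at most $e^{(e-1)M\mu(T)}$. The Donsker--Varadhan inequality therefore gives $\bE Z_i\le eM\,\bE\mu(T_i)+\bI(\Omega;T_i)$. Sum over $j$ with weights $t_j^2$ and use (\ref{budget}). \qed

\subsection{Proof of (a)}

Let $X$ maximize $\|x\|_2$ on $\cX$, and put $y=s\bE\|X\|_2^2$. Apply Lemma \ref{sample} with $T_j=G$ and $R=s$. Since $\sum_jt_j^21_{|F|\ge t_j}\ge F^2/4-s^{-2}$, we get
\[
y\le O(1)\big[1+l^{-1}\ln(2+2^{l+2}y)\big].
\]
Hence $y=O(1)$.

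\subsection{Proof of (b)}

Fix $\kappa$ and assume $\|X\|_2^2\le\kappa/s$, so that $B=O(l)$. We show that for each $\eta\in(0,1/4)$ there is $j_0$ such that eventually, uniformly in $X$,
\begin{equation}\label{goal}
\bE\int_{|F|\le t_{j_0}}F^2=O(\eta/s).
\end{equation}
Here and below, the constants in $O(\cdot)$ depend only on $\kappa$ and the bounds on $M/(skl)$. Part (b) follows by letting $X$ maximize the integral subject to $\|X\|_2^2\le\kappa/s$, and applying Markov's inequality to (a) and to (\ref{goal}).

\paragraph{Level sets.} Take $g_j$ from Lemma \ref{approx}. Define disjoint sets
\[
E_j=\{2t_j<|g_j|\le6t_j\}\setminus(E_1\cup\dots\cup E_{j-1}).
\]
Outside an exceptional set of measure at most $k/s^2$, two facts hold. First, on $E_j$ we have $t_j<|F|\le7t_j$ and $|g_j-F|\le\eta|F|$. Second, each point with $|F|>3/s$ lies in some $E_j$: take the first $j$ with $|g_j|>2t_j$. In particular, $\sum_jt_j^2\mu(E_j)=O(1/s)$.

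Consider the convex function $\Phi(y)=\sum_a(|y_a|-\eta/s)_+^2$. Its gradient $\phi$ is 2-Lipschitz, $\phi(0)=0$, and $\phi(y)$ has at most $s^2\|y\|_2^2/\eta^2$ nonzero entries.

Let $1\le h\le j_0$ be integers, to be chosen. Put $T_j=\emptyset$ for $j\le j_0$, and define recursively
\[
T_j=\{|\wh{\phi(y_{j-h})}|>\eta t_j\}\quad(j>j_0),\qquad\wh{\Delta_j}=g_j1_{E_j\setminus T_j},\qquad y_j=\Delta_1+\dots+\Delta_j.
\]
The vectors $\Delta_j$ are orthogonal, and $\sum_j\|\Delta_j\|_2^2=O(1/s)$.

\paragraph{Removing the sets $T_j$ costs little.} The sets $T_1,\dots,T_j$ are determined by $g_1,\dots,g_{j-h}$, and $\sum_jt_j^2\mu(T_j)=O(k/(\eta^2s))$ by Parseval's identity. Lemmas \ref{approx} and \ref{sample}, with $R=k^2$, give
\[
s\,\bE\sum_jt_j^2\mu(T_j\cap E_j)\le O(4^{-h}\eta^{-2})+o(1).
\]
Choose $h$, independently of $j_0$, so that this is eventually at most $\eta^2$. Then
\begin{equation}\label{close}
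\bE\|y_k-X\|_2^2=O(\eta^2/s).
\end{equation}

\paragraph{Use of the containers.} For $j>j_0$, let $r_j=\phi(y_j)-\phi(y_{j-h})$. Then $\sum_j\|r_j\|_2^2=O(h/s)$. Each $r_j$ is $s'$-sparse for a power of two $s'$ with $s\le s'=O(s/\eta^2)$.

Let $K_j\ge1$ be the least power of two with $s'\|r_j\|_2^2\le K_j(\eta t_j)^2$. Then $\sum_{j>j_0}t_j^2K_j\le L$, where the constant $L$ depends on $\eta,h,\kappa$ but not on $j_0$. Proposition \ref{cont}, with $s'$ in place of $s$, gives containers $T'_j\in\cT_{K_j}$ for the sets $\{|\wh{r_j}|\ge\eta t_j\}$. Put $T'_j=\emptyset$ for $j\le j_0$.

Since $\bH(T'_j)\le\bE\ln(2K_j|\cT_{K_j}|)$, we have
\[
\sum_jt_j^2\,\bH(T'_j)\le(\gamma L+C_\gamma4^{-j_0}+o(1))\,kl,\qquad\sum_jt_j^2\mu(T'_j)\le C_\gamma L/s.
\]
Let $D_j=E_j\cap\{|\wh{r_j}|\ge\eta t_j\}$. Apply Lemma \ref{sample} with $R=k^2$, and add the parts not covered by the containers. This gives
\[
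s\,\bE\sum_{j>j_0}t_j^2\mu(D_j)\le O(\gamma L+C_\gamma4^{-j_0})+o(1).
\]
Choose $\gamma$, and then $j_0$, so that this is eventually at most $\eta^2/h$.

\paragraph{Conclusion.} By convexity and the definitions of $T_j$ and $D_j$,
\[
\Phi(y_k)-\Phi(y_{j_0})\le\sum_{j>j_0}\langle\phi(y_{j-h})+r_j,\Delta_j\rangle\le\sum_{j>j_0}\Big[12\eta t_j^2\mu(E_j)+6t_j\mu(D_j)^{1/2}\|r_j\|_2\Big].
\]
By Cauchy--Schwarz, the right side has expectation $O(\eta/s)$. On the other hand, convexity and $\|X\|_1\le1$ give
\[
\Phi(y_k)\ge\Phi(X)-2\|X\|_2\|y_k-X\|_2\ge\|X\|_2^2-2\eta/s-2\|X\|_2\|y_k-X\|_2,
\]
while
\[
\Phi(y_{j_0})\le\|y_{j_0}\|_2^2\le(1+\eta)^2\int_{|F|>t_{j_0}}F^2+k/s^2.
\]
Together with (\ref{close}), these inequalities prove (\ref{goal}). \qed

\section{Proof of Theorem \ref{main}(i)}\label{aD}

For a flat $V$, let $\vec V$ be its direction space, and define $P_Vx$ by $\wh{P_Vx}=1_V\wh x$. Then $\|P_Vx\|_1\le\|x\|_1$. The vector $|P_Vx|$ is constant on cosets of $\vec V^\perp$, so its spectrum lies in $\vec V$.

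\subsection{Reduction to a deterministic sequence}

Let $\rho=\e/8$ and $M=\lceil(1+4\rho)skl\ln2\rceil$. Suppose (i) is false. Then along a sequence with $\min(k,l)\to\infty$, the conclusion (\ref{eqmain}) fails for $M$ independent points with probability at least $\e/2$. All objects below depend on the index of this sequence, and we pass to subsequences freely.

Call a set {\em simple} if it is a union of $O(1)$ cosets of a subspace of measure $\Theta(1/s)$. For fixed implied constants there are at most $2^{kl+O(k+l)}$ simple sets. A set of measure at least $(1-\rho)/s$ contains on average at least $(1+2\rho)kl\ln2$ sample points. Chernoff's bounds show that the following holds with probability $1-o(1)$, with $c_0>0$ depending only on $\rho$.
\begin{quote}
(S) Every simple set contains $O(kl)$ sample points. If its measure is at least $(1-\rho)/s$, it contains at least $c_0kl$ of them.
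\end{quote}
Apply Proposition \ref{kernel}(a) with Markov's inequality, and Proposition \ref{kernel}(b) with $\eta=\e2^{-i-4}$, $i=1,2,\dots$. A diagonal choice now gives a deterministic sequence of samples such that:
\begin{itemize}
\item (\ref{eqmain}) fails for each of them;
\item $\|x\|_2^2\le\kappa/s$ on $\cX$, for a constant $\kappa$;
\item each of these instances of Proposition \ref{kernel}(b), and (S) for each choice of constants, holds eventually.
\end{itemize}
These properties are invariant under translations of $\Omega$. So we may translate our vectors, and multiply them by characters while translating $\Omega$ accordingly.

\subsection{Kernel vectors have almost no large entries}

Call a sequence $x$ with $\|x\|_1\le1$ {\em regular at scale $s$} if
\begin{enumerate}
\item[(R1)] $\|x\|_2^2=O(1/s)$;
\item[(R2)] $\int\min(\wh x^{\,2},\delta^2)=o(1/s)$ whenever $\delta\to0$;
\item[(R3)] $\mu(V\cap\{|\wh x|>t\})\le(1-\rho+o(1))/s$ for every fixed $t>0$ and all flats $V$ of measure $\Theta(1/s)$.
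\end{enumerate}
Equivalently, (R2) says that for each $\eta>0$ some fixed $t>0$ eventually gives $\int\min(\wh x^{\,2},t^2)\le\eta/s$.

\begin{lemma}\label{reg}
Every sequence $x\in\cX$ is regular at scale $s$. For affine hyperplanes $J$, the sequence $x1_J$ is regular at scale $s/2$.
\end{lemma}
{\bf Proof.} Property (R1) is given, and (R2) follows from
\[
\int\min(\wh x^{\,2},\delta^2)\le\int_{|\wh x|\le t}\wh x^{\,2}+\delta^2\|x\|_2^2/t^2.
\]

For (R3) we use Maurey's sampling argument. Let $g$ be the average of $N$ independent functions, each equal to $\sign(x_a)\chi_a$ with probability $|x_a|$ and to zero with the remaining probability. By Chebyshev's inequality, for some realization the set $\{|g-\wh x|\ge t/2\}$ contains at most a fraction $8/(Nt^2)$ of $V$, and at most the same fraction of the sample points in $V$.

For a large constant $N$, the simple set $V\cap\{|g|>t/2\}$ therefore contains fewer than $c_0kl$ sample points. By (S), its measure is less than $(1-\rho)/s$. Hence $\mu(V\cap\{|\wh x|>t\})\le(1-\rho)/s+8\mu(V)/(Nt^2)$, and $N$ is arbitrary.

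Finally, $\wh{x1_J}=\frac12(\wh x\pm\wh x(\cdot+\omega))$ for some $\omega$. This preserves (R1) and (R2). Property (R3) at scale $s/2$ follows from (R3) for $x$ and the flat $V+\{0,\omega\}$. \qed

\medskip
We use the Balog--Szemer\'edi--Gowers theorem and Ruzsa's theorem in the following combined form (see \cite{TV}). If $E\subset G$ has at least $c|E|^3$ quadruples with zero sum, then some flat $V$ satisfies $|V|\le C|E|$ and $|V\cap E|\ge|E|/C$, where $C$ depends only on $c$. The next decomposition is a standard kind of consequence; compare \cite{GS}.

\begin{lemma}\label{dec}
Let $\|x\|_1\le1$, let {\rm(R1)} and {\rm(R2)} hold, and let $\eta>0$. Along a subsequence, there is a fixed number of flats $V_i$, with $1\le s\mu(V_i)=O(1)$, such that the vectors $u_i=P_{V_i}x$ satisfy
\[
\Big\|x-\sum_iu_i\Big\|_2^2\le\eta/s,\qquad\langle|u_i|,|u_j|\rangle=o(1/s)\quad(i\ne j).
\]
\end{lemma}
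{\bf Proof.} Fix $t$ with $\int_{|\wh x|\le t}\wh x^{\,2}\le\eta/(3s)$. The set $E_0=\{|\wh x|>t\}$ has measure $O(1/s)$. Let $E\subset E_0$ have measure at least $\eta/(3s)$, and define $u$ by $\wh u=1_E\sign\wh x$. By H\"older's inequality,
\[
t\mu(E)\le\langle u,x\rangle\le\|u\|_4\|x\|_1^{1/2}\|x\|_2^{1/2}.
\]
The number of quadruples in $E$ with zero sum is at least $n^3\|u\|_4^4$, and hence at least a constant times $|E|^3$. Applying the quoted theorem repeatedly, we cover all but $\eta/(3s)$ of $E_0$ by $O(1)$ flats of measure $O(1/s)$. Enlarge them if necessary to have measure at least $1/s$.

If $s\mu(\vec V_i\cap\vec V_j)$ is bounded away from zero along a subsequence, replace $V_i,V_j$ by their affine hull, which again has measure $O(1/s)$. After boundedly many such steps, $\mu(\vec V_i\cap\vec V_j)=o(1/s)$ for all $i\ne j$. This quantity bounds both $\mu(V_i\cap V_j)$ and $\langle|u_i|,|u_j|\rangle$. Since $|\wh x|\le1$, the lemma follows. \qed

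\begin{lemma}\label{flat}
If $x$ is regular at scale $s$, then $|x|$ satisfies {\rm(R2)}, and
\[
\big\|\big(|x|-\|x\|_1/(2s)\big)_+\big\|_2^2=o(1/s).
\]
\end{lemma}
{\bf Proof.} In Lemma \ref{dec}, the vectors $|\sum u_i|$, $\sum|u_i|$ and $\max_i|u_i|$ are within Euclidean distance $o(s^{-1/2})$ of one another. The spectrum of $\sum|u_i|$ has measure $O(1/s)$. Since $\eta$ and the initial subsequence are arbitrary, $|x|$ satisfies (R2). For the same reason, it remains only to prove that
\begin{equation}\label{nik}
\|P_Vx\|_\infty\le(\|x\|_1/2+o(1))/s
\end{equation}
for a flat $V$ of measure $2^c/s$, where $c\ge0$ is fixed.

Fix $q\ge1$ and put $t=4^{-q}$. Let $\Lambda:\bF_2^q\to V$ be a uniformly random affine map; its values are uniform and pairwise independent. For $a\in G$, the function $(\chi_a\wh x)\circ\Lambda$ is the transform of a vector $x'$ on $\bF_2^q$ with
\[
\|x'\|_1\le\|x\|_1,\qquad(P_Vx)_a=\mu(V)\,\bE x'_0.
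\]
By (R3) and Chebyshev's inequality, with probability $1-O(2^{-q})$ the set $\{|\wh{x'}|>t\}$ has measure less than $2^{-c}$. Setting the other values of $\wh{x'}$ to zero changes each entry of $x'$ by at most $t$. Proposition \ref{dyadic} then gives $|x'_0|\le2^{-c-1}\|x\|_1+2^qt$. Hence $|\bE x'_0|\le2^{-c-1}\|x\|_1+O(2^{-q})$. As $q$ is arbitrary, (\ref{nik}) follows. \qed

\medskip
By Lemma \ref{flat} and Cauchy--Schwarz, $\wh\gamma_q(A)\le q/(2s)+o(1)$ uniformly in $q\le2s$. For $q>2s$ this is trivial. So the second inequality in (\ref{eqmain}) holds eventually, and it is the first one that fails. We also record that
\begin{equation}\label{spike}
\|(|x|-1/s)_+\|_1\le2s\|(|x|-1/(2s))_+\|_2^2=o(1)\qquad(x\in\cX).
\end{equation}

\subsection{Nearly extremal vectors}

Consider unobserved flats of codimension $k+1$. Call two of them equivalent if $\mu(V\cap V')\ge\rho/s$. If $\mu(\vec V\cap\vec V')=\Theta(1/s)$, then $V\cup V'$ is simple, and (S) forces $V$ and $V'$ to be equivalent. It follows that the relation is eventually transitive, and that inequivalent flats meet in measure $o(1/s)$.

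Distinct flats of this codimension meet in measure at most $1/(4s)$. By Cauchy--Schwarz, $N$ of them cover measure at least $N/((N+1)s)$. So by (S), each class has fewer than $\lceil1/\rho\rceil$ members.

Call the union $E$ of a class a {\em hole}. Holes are simple and unobserved, so they have measure less than $1/s$. Distinct holes meet in measure $o(1/s)$. Let $\cL_E\subset\Ker A$ be the space of vectors with spectrum in $E$, and put
\[
\Psi(x)=2\|x\|_{s,1}-\|x\|_1.
\]
By Proposition \ref{dyadic} with $c=k$,
\begin{equation}\label{hole}
\Psi\le0\quad\mbox{on }\cL_E.
\end{equation}

\begin{lemma}\label{stab}
Let $x\in\Ker A$, $\|x\|_1=1$ and $\Psi(x)\ge-o(1)$. Along a subsequence, there is a hole $E$ such that the $\ell_1$-distance from $x$ to $\cL_E$ tends to zero.
\end{lemma}
{\bf Proof.} {\em Step 1: the magnitudes.} Let $S$ be the set of positions of the $s$ largest entries of $|x|$. Lemma \ref{flat} gives
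\begin{equation}\label{top}
\sum_{a\in S}\big||x_a|-1/(2s)\big|=o(1).
\end{equation}
Put $\beta=\wh{1_S}/s$, $W=\wh{|x|}$ and $\delta^2=\max|W|(1-|\beta|)$. We claim that $\delta\to0$. Otherwise, along a subsequence, there are a constant $c>0$ and affine hyperplanes $J$ with $|S\cap J|\ge cs$ and $\|x1_J\|_1\le1/2-c$. Lemma \ref{flat}, applied to $x1_J$ at scale $s/2$, then contradicts (\ref{top}).

Let $\Gamma=\{|\beta|\ge1-\delta\}$. Outside $\Gamma$ we have $|W|\le\delta$, so (R2) for $|x|$ gives
\begin{equation}\label{off}
\int_{G\setminus\Gamma}W^2=o(1/s).
\end{equation}
Since $|W|\le1$ and $\int W^2=\|x\|_2^2\ge(1/4-o(1))/s$, we get $\mu(\Gamma)\ge(1/4-o(1))/s$.

The function $1-|\beta|$ is subadditive, and $\int\beta^2=1/s$. So the sums of 13 elements of $\Gamma$ form a set of measure at most $(1+o(1))/s$. Let $Y$ be the span of $\Gamma$. Every element of $Y$ is a sum of at most 12 elements of $\Gamma$. Indeed, otherwise the partial sums of lengths $0,3,6,9,12$ in a shortest representation would give five disjoint translates of $\Gamma$ inside that set. Hence $|\beta|\ge1-12\delta$ on $Y$.

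Let $H=Y^\perp$, so that $|H|=O(s)$. The mean of $\beta^2$ on $Y$ is the probability that two independent uniform points of $S$ lie in one coset of $H$. Thus one coset contains $s-o(s)$ points of $S$; after a translation, it is $H$ itself.

By (\ref{off}), $|x|$ is within Euclidean distance $o(s^{-1/2})$ of $P_Y|x|$, which is constant on cosets of $H$. By (\ref{top}), its value on $H$ is $(1+o(1))/(2s)$. Since $\|x\|_1=1$, we conclude that $|H|=2\lambda s$ with $\lambda\in\{1/2,1\}$, which we may take fixed. In $\ell_1$,
\[
x=\frac{\sigma1_H}{2s}+z+o(1),\qquad\sigma:H\to\{\pm1\},\qquad z=x1_{G\setminus H},\qquad\|z\|_1=1-\lambda+o(1).
\]

{\em Step 2: the signs.} The normalized Fourier coefficients of $\sigma$ on $H$ are indexed by the cosets of $Y$. List these as $Y_1,Y_2,\dots$ by decreasing modulus of the coefficient. Along a subsequence, the moduli converge to $c_1\ge c_2\ge\cdots$. We have $c_1+c_2\le1$, because $|\chi\pm\chi'|$ has mean one for distinct characters $\chi,\chi'$.

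We claim that $\sum c_i^2=1$. By (R1) and (R2), for any $\eta>0$ we can write $\wh x=F_1+F_2$ with $\int|F_1|=O(1/s)$ and $\int F_2^2\le\eta/s$. The transform of $x1_H$ is obtained by averaging $\wh x$ over cosets of $Y$, which preserves both bounds. So $x1_H$ satisfies (R2). So does $\sigma1_H/(2s)$, which is at Euclidean distance $o(s^{-1/2})$ from it. Thus no mass is lost when we pass to the limit in Parseval's identity for $\sigma$.

On $Y_i$, the function $\wh x$ has mean of modulus $\lambda c_i+o(1)$, and $|\wh x|\le\lambda c_i+1-\lambda+o(1)$. Also $\mu(Y_i)=1/(2\lambda s)$. Apply (R3) to the affine hull of finitely many $Y_i$, and let $t\to0$. This yields
\[
1-\rho\ \ge\sum_{i:\,c_i>0}\frac{c_i}{2(\lambda c_i+1-\lambda)}\ \ge\ \sum_i\frac{c_i}{1+c_i}.
\]
If $c_2>0$, then
\[
\sum_{i\ge2}\frac{c_i}{1+c_i}\ge\frac{\sum_{i\ge2}c_i^2}{c_2(1+c_2)}=\frac{(1-c_1)(1+c_1)}{c_2(1+c_2)}\ge1,
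\]
a contradiction. So $c_1=1$. After multiplying $x$ by a signed character, we have $x=1_H/(2s)+z+o(1)$.

If $\lambda=1$, then $\wh x=1+o(1)$ on $Y$. So $Y$ is an unobserved flat of codimension $k+1$, and we are done.

{\em Step 3: the case $\lambda=1/2$.} Now $\mu(Y)=1/s$ and $\wh x=1/2+\wh z+o(1)$ on $Y$. By (R3), with $t\to0$ slowly, $\wh x=o(1)$ on a set $Z\subset Y$ of measure at least $\rho/(2s)$.

Let $\zeta(a)$ be the mean of $\chi_a$ on $Z$. It is constant on cosets of $H$, and the sum of $\zeta^2$ over these cosets is $\mu(Y)/\mu(Z)\le2/\rho$. Averaging over $Z$ gives $\langle z,\zeta\rangle=-\|z\|_1+o(1)$. So all but $o(1)$ of the mass of $z$ lies on the at most $8/\rho$ cosets where $|\zeta|\ge1/2$, and has there the sign of $-\zeta$. By Step 1, $|z|$ is within $\ell_1$-distance $o(1)$ of a constant on each of these cosets. Along a subsequence, therefore,
\[
x=\sum_i\theta_i\,\frac{1_H\pm1_{H+a_i}}{2s}+o(1),
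\]
with $a_i\notin H$ and finitely many fixed $\theta_i>0$. The transform of the $i$-th fraction is the indicator of a flat $V_i\subset Y$ of codimension $k+1$. Since $\wh x\ge\theta_i-o(1)$ on $V_i$, this flat is unobserved. All the $V_i$ are hyperplanes of $Y$, so they belong to one hole. \qed

\subsection{The exact inequality}

Since the first inequality in (\ref{eqmain}) fails, there are $x\in\Ker A$ with $\Psi(x)>0$. Take $E$ from Lemma \ref{stab}. Write $x=p+r$, where $p$ is a point of $\cL_E$ nearest to $x$ in $\ell_1$. By (\ref{hole}), $r\ne0$. Rescale so that $\|r\|_1=1$. Then $\|x\|_1\to\infty$, and hence $\|p\|_{s,1}\to\infty$. We shall shorten $p$ to the scale of $r$.

The simple set $E$ is a union of cosets of a subspace $U$ and lies in a flat $V$, both of measure $\Theta(1/s)$. Multiplying by a character, we may assume that $V$ is a subspace. Vectors of $\cL_E$ are then constant on cosets of $V^\perp$, which we call cells. The space $\cL_E$ is closed under restriction to a coset of $U^\perp$, which we call a block. A block consists of $O(1)$ cells of size $\Theta(s)$. The restriction of $\cL_E$ to a block is spanned by characters of the bounded group $U^\perp/V^\perp$, so it is one of finitely many spaces.

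Every vector in a subspace of $\bR^q$ is a sum, without cancellation in any coordinate, of at most $q$ vectors of minimal support in that subspace \cite{R}. Applying this in each block gives
\[
p=\sum_i\lambda_ie_i,\qquad|p|=\sum_i\lambda_i|e_i|,\qquad\lambda_i>0.
\]
Here each $e_i\in\cL_E$ is supported in one block, there are $O(1)$ of them per block, and their nonzero entries have moduli between $1/s$ and $O(1/s)$. Since $\|p\|_{s,1}\to\infty$, we have $\max\lambda_i\to\infty$.

For a constant $L\ge1$, put
\[
p'=\sum_i\min(\lambda_i,L)e_i,\qquad p''=p-p',\qquad x'=p'+r.
\]
On some cell $|p'|\ge L/s$. Fix $L$ so large that $\|p'\|_2^2\ge2\kappa/s$. Then $\|p'\|_\infty=O(1/s)$.

Wherever $p''\ne0$, the entry of $p'$ has the same sign and modulus at least $1/s$. So, entrywise,
\[
|x|\ge|x'|+|p''|-2(|r|-1/s)_+.
\]
By (\ref{spike}) for $r$, and then by (\ref{hole}),
\[
0<\Psi(x)\le\Psi(x')+\Psi(p'')+o(1)\le\Psi(x')+o(1).
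\]
The $\ell_1$-distance from $x'$ to $\cL_E$ is 1. Thus $1\le\|x'\|_1\le2\|x'\|_{s,1}+o(1)=O(1)$.

We can therefore apply Lemma \ref{stab} to $x'/\|x'\|_1$. It gives a hole $E^*$ and $p^*\in\cL_{E^*}$ with $\|x'-p^*\|_1=o(1)$. Necessarily $E^*\ne E$. Both $p'$ and $p^*$ are bounded in $\ell_1$, so $|\langle p',p^*\rangle|=O(\mu(E\cap E^*))=o(1/s)$. But $p'-p^*$ is a kernel vector of $\ell_1$-norm $1+o(1)$. Hence
\[
2\kappa/s\le\|p'\|_2^2\le\|p'-p^*\|_2^2+o(1/s)\le(\kappa+o(1))/s,
\]
a contradiction. \qed

\section{Proof of Theorem \ref{main}(ii)}\label{aE}

Let $c=k+1$, $b=d-c$, $p=2^{-c}$ and $\nu=\min(b,c)$. After decreasing $\e$, we may assume $Mp\le(1-2\e)bc\ln2$. Let $Z$ count the unobserved flats of codimension $c$. For two independent uniform flats $V,V'$ of this codimension,
\[
\frac{{\rm Var}\,Z}{(\bE Z)^2}=\bE\Big[\Big(1+\frac{\mu(V\cap V')-p^2}{(1-p)^2}\Big)^M-1\Big].
\]
Write $\dim(\vec V\cap\vec V')=b-i$, where $0\le i\le\nu$, and put $q=(b-i)(c-i)$. In terms of Gaussian binomial coefficients, a given $i$ has probability
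\[
2^{i^2}\binom bi_2\binom ci_2\Big/\binom db_2\le16\cdot2^{-q}.
\]
Since $\mu(V\cap V')\le p2^{-i}$, the bracket is eventually at most $2^{(1-\e)bc2^{-i}}-1$.

Suppose $j=\nu-i\ge1$. Then $q\ge bcj^2/\nu^2\ge j^2$. Hence $bc2^{-i}\le\theta_jq$, where $\theta_j=\nu^2j^{-2}2^{j-\nu}$, and $\theta_j\le1$ once $\nu\ge7$. By convexity, this $i$ contributes at most
\[
16\cdot2^{-q}\big(2^{(1-\e)\theta_jq}-1\big)\le16\,\theta_j2^{-\e j^2}.
\]
The sum over $j$ tends to zero by dominated convergence.

Suppose $i=\nu$. If $c\le b$, then $\mu(V\cap V')=p^2$, and the contribution is zero. If $b<c$, the flats meet with conditional probability $2^{b-c}$. The contribution is then at most $2^{b-c}(2^{bc2^{-b}}-1)$, which tends to zero (consider $c\le2b$ and $c>2b$ separately).

Thus $Z\sim\bE Z$ in probability. By Markov's inequality, with probability $1-o(1)$ there is an unobserved flat outside any prescribed family containing a fraction $o(1)$ of all flats of codimension $c$.

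If $\omega+H^\perp$ is such a flat, then $x=\chi_\omega1_H\in\Ker A$ and $|H|=2s$. Exclude the flats through the origin. Then $x$ has $s$ entries of each sign, and its positive and negative parts are the required $u$ and $v$.

For general $P_\pm$, let $\sigma=-1$ on $P_-$ and $\sigma=1$ elsewhere. The mean of $\langle\sigma,\chi_\omega1_H\rangle^2$ over $\omega$ is $2s$, so we may require $|\langle\sigma,x\rangle|\le s^{2/3}$. Write $x=u-v$ with disjoint supports and $\sigma u,\sigma v\ge0$. Both vectors obey the sign restrictions and have at most $s+s^{2/3}$ nonzero entries. Since $Au=Av$, they cannot both be recovered. \qed

\section{Proof of Proposition \ref{beyond}}\label{aF}

Suppose the proposition is false. As in Appendix \ref{aD}, Proposition \ref{kernel} yields a sequence $x\in\cX$ satisfying (R1) and (R2), and sets $S$ with $|S|\le s$ and $\|x1_S\|_1>\e$ that meet every $k$-dimensional flat in $o(s)$ points.

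Apply Lemma \ref{dec} with $\eta=\e^2/4$. Each $|u_i|$ is constant on cosets of a subspace whose size is $\Theta(s)$ and at most $s$. The set $S$ has density $o(1)$ in every such coset, so $\|u_i1_S\|_1=o(1)$. Therefore $\|x1_S\|_1\le\sqrt\eta+o(1)<\e$ eventually, a contradiction. \qed

\end{document}
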